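\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\Wa}{\tilde W_a}
\newcommand{\Wc}{\tilde W_c}
\newcommand{\Eb}{\overline{\mathcal E}}
\newcommand{\vl}{\underline{\upsilon}}
\newcommand{\vu}{\overline{\upsilon}}
\newcommand{\sg}{\underline{\sigma}_\theta}

\begin{document}
\title{A Short Proof of Local Boundedness and Safety for
Output-Feedback Adaptive Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ogri, Qureshi, Bell, Makumi, and Kamalapurkar combine an actor-critic
controller, a neural network observer, and a robust control barrier function
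filter, and state that the closed loop is locally uniformly ultimately bounded
and safe. Their proof is an induction over the replacements of a history stack.
We replace the induction by one invariance argument, which removes the
dwell-time conditions and gives an explicit settling time. The result holds
under their conditions on rank, gains, stored residuals, and initial states,
with a few constants corrected and with the bounds imposed over the whole range
of the state estimate. Safety holds with their robustness radius when the
Lyapunov matrix of the observer has norm at least one, and with a rescaled
radius in general. An example shows that the unscaled radius can fail.
\end{abstract}

\section{Introduction}
A safety filter that acts on a state estimate needs a bound on the estimation
error. When the observer learns its model from its own past estimates, the
present error depends on the earlier ones, and such a bound is harder to
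establish. The objective of this paper is to give a short proof of the
boundedness and safety theorem of Ogri \emph{et al.} \cite[Theorem~4]{Ogri},
which concerns a feedback loop of this kind.

The design in \cite{Ogri} separates learning from safety, as in \cite{Cohen}.
The desired input comes from an actor-critic method
(cf.~\cite{Vamvoudakis,Walters,Rosenfeld}). It is passed through a control
barrier function (CBF) filter \cite{Ames} in the robust form of Agrawal and
Panagou \cite{Agrawal}, who take a bounded-error observer as given. In
\cite{Ogri}, the observer contains a deep neural network (DNN) whose outer
weights are fitted to a history stack that is repeatedly purged and refilled.

Purging with a dwell time is studied in \cite{Reish} and \cite{Second}. The
proof in \cite{Ogri}, the only one known to us, follows \cite{Second}. It treats
three switching intervals separately, waits on each for two Lyapunov functions
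to settle, and then argues by induction that several sequences of bounds
decrease. The recent observer analysis in \cite{Taghavifar} uses a continuation
argument instead. However, its stack is frozen once it is informative, and the
plant state is assumed to stay in a known region.

In this paper, we show that later stacks need not improve on earlier ones. It is
enough that they obey the same bound. As long as the Lyapunov function has
stayed below a fixed level, all data recorded so far obey that bound, and then
the function cannot cross the level. The switching times play no role. This is
the sublevel set argument of \cite[Theorem~4.18]{Khalil} for a common Lyapunov
function \cite{Liberzon}, with stored data treated as a delay in the manner of
Razumikhin (see \cite{Teel}). The Lyapunov function and the form of its
derivative estimates are those of \cite{Ogri}, where they define the gain
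conditions. We derive all of these estimates below.

The theorem is local, and it needs the rank, gain, and residual conditions of
\cite{Ogri}. Its printed form also needs repairs: two hypotheses contradict each
other, some bounds are used outside the sets on which they are assumed, a few
constants are incorrect, and the robustness radius can be too small when the
Lyapunov matrix $P$ of the observer has $\lambda_{\max}(P)<1$.
Section~\ref{sec:discussion} lists the repairs and gives a counterexample for
the last point.

\section{Problem Formulation and Preliminaries}
\subsection{System Description}
Consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad y=Cx,
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the functions $f$ and $g$ are
locally Lipschitz, and $\nm{g}\le\overline g$. The safe set is
$\mathcal S=\{x:h(x)\ge0\}$, with $h$ continuously differentiable.

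The controller maintains a state estimate $\hat x$, an estimate $\hat\theta$ of
the DNN weights $\theta$, and actor and critic estimates $\hat W_a,\hat W_c$ of
the value function weights $W$. A tilde denotes the true value minus the
estimate, and
\[
Z\coloneqq\bigl(x,\ \tilde x,\ \operatorname{vec}\tilde\theta,\ \Wa,\ \Wc\bigr).
\]
DNN weights carry the Frobenius norm, and other matrices the spectral norm.

Function approximation takes place on a compact set $\Omega$. Fix $\chi>0$ such
that the closed ball $\bar B(0,\chi)$ lies in $\Omega$, and let
$\hat\Omega\coloneqq\Omega\cup\bar B(0,\sqrt2\chi)$. If $\nm Z\le\chi$, then
$x\in\Omega$ and $\hat x\in\hat\Omega$. Let $L_g$ be a Lipschitz constant of $g$
on $\hat\Omega$. All explicit time dependence below is piecewise continuous and
right-continuous, with finitely many jumps in each bounded interval. A dot
denotes a right derivative.

\subsection{Projection}
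Let $\hat w$ estimate a weight $w$ with $\nm w\le\overline w$, where
$\overline w>0$, and let $\gamma\succ0$. The smooth projection of
\cite[Appendix~E]{Krstic} has the form
\[
\proj(v)=v-s(\hat w)\max\{0,\langle\hat w,v\rangle\}
\frac{\gamma\hat w}{\langle\hat w,\gamma\hat w\rangle},
\]
where $s\ge0$ is continuous and vanishes on $\bar B(0,\overline w)$. Since
$\langle\tilde w,\hat w\rangle\le0$ outside that ball,
\begin{equation}\label{eq:proj}
-\langle\tilde w,\gamma^{-1}\proj(v)\rangle\le-\langle\tilde w,\gamma^{-1}v\rangle .
\end{equation}
Only continuity of $\proj$ and \eqref{eq:proj} are used. For the actor, the
matrix $\gamma$ is the identity.

\section{Robust Safety}
Given continuous functions $F,G_i^-,G_i^+:\mathbb R^n\to\mathbb R$, the filter
of \cite{Agrawal} is
\[
\Pi(\hat x,v)\coloneqq\operatorname*{arg\,min}_{u:\,H(\hat x,u)\ge0}\nm{u-v}^2,
\qquad
H(\hat x,u)\coloneqq F(\hat x)+\sum_{i=1}^m\min\{G_i^-(\hat x)u_i,\,G_i^+(\hat x)u_i\}.
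\]

\begin{assum}\label{ass:feasible}
For each $\hat x\in\hat\Omega$, some $u$ satisfies $H(\hat x,u)>0$.
\end{assum}

This holds at $\hat x$ if some pair $G_i^\pm(\hat x)$ has a common nonzero sign,
as in \cite{Ogri}, or if $F(\hat x)>0$.

\begin{defn}\label{def:radius}
The filter is \emph{valid with radius} $\varepsilon$ if there is an increasing
function $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$ such that, for all
$\hat x\in\hat\Omega$, $x\in\bar B(\hat x,\varepsilon)$, and $i=1,\dots,m$,
\[
F(\hat x)\le\nabla h(x)f(x)+\alpha(h(x)),\qquad
G_i^-(\hat x)\le[\nabla h(x)g(x)]_i\le G_i^+(\hat x).
\]
\end{defn}

The following case of Berge's maximum theorem is all the regularity we need.

\begin{lem}\label{lem:qp}
Under Assumption~\ref{ass:feasible}, $\Pi$ is well defined and continuous on
$O\times\mathbb R^m$ for an open set $O\supset\hat\Omega$.
\end{lem}
\begin{proof}
Let $O$ be the open set of those $\hat x$ that admit a strictly feasible input.
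Since $H$ is concave in $u$, for $\hat x\in O$ the feasible set is closed and
convex, the strictly feasible inputs are dense in it, and the minimizer is
unique. Let $(\hat x_j,v_j)\to(\hat x,v)$ and $u_j=\Pi(\hat x_j,v_j)$. An input
$w$ that is strictly feasible at $\hat x$ is feasible at $\hat x_j$ for large
$j$, so $\nm{u_j-v_j}\le\nm{w-v_j}$. Hence $(u_j)$ is bounded, and each of its
limit points is feasible and at least as close to $v$ as every such $w$. By
density, each limit point equals $\Pi(\hat x,v)$.
\end{proof}

\section{Stabilizing Optimal Control Design}
\subsection{Approximate Desired Control Policy}
Let $R\succ0$, write $\nm u_R^2=u^\top Ru$, and let $Q$ be continuous with
$Q(x)\ge\underline q(\nm x)$ for some $\underline q\in\mathcal K_\infty$. The
optimal value function $V^*$ is assumed to be a continuously differentiable,
positive definite solution of
\begin{equation}\label{eq:hjb}
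\nabla V^*f+Q=\nm{u^*}_R^2,\qquad u^*\coloneqq-\tfrac12R^{-1}g^\top\nabla V^{*\top}.
\end{equation}
On $\Omega$, write $V^*=W^\top\sigma+\epsilon$, where $\sigma$ is continuously
differentiable, $\nm W\le\overline W$,
$\nm{\nabla\sigma}\le\overline{\nabla\sigma}$, and
$\nm{\nabla\epsilon}\le\overline\epsilon$. Then
$\nm{\nabla V^*g}\le\overline v\coloneqq
\overline g(\overline W\,\overline{\nabla\sigma}+\overline\epsilon)$ on $\Omega$.
Let $D\coloneqq\frac12R^{-1}g^\top\nabla\sigma^\top$ have bound $\overline D$
and Lipschitz constant $L_D$ on $\hat\Omega$. The desired policy and the applied
input are
\begin{equation}\label{eq:input}
\hat u(\hat x,\hat W_a)\coloneqq-D(\hat x)\hat W_a,\qquad
u=\Pi\bigl(\hat x,\hat u(\hat x,\hat W_a)\bigr).
\end{equation}
Let $\epsilon_\pi$ be any bound on $\nm{u-\hat u}$ for $\hat x\in\hat\Omega$ and
$\nm{\Wa}\le\chi$. One exists by Lemma~\ref{lem:qp} and compactness.

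\subsection{Update Laws for Actor and Critic Weights}
Choose extrapolation points $\xi_1(t),\dots,\xi_N(t)\in\Omega$. With all
functions of the state evaluated at $\xi_k$, define
\begin{gather*}
G_k\coloneqq\nabla\sigma\,gR^{-1}g^\top\nabla\sigma^\top,\qquad
\omega_k\coloneqq\nabla\sigma f-\tfrac12G_k\hat W_a,\qquad
\rho_k\coloneqq1+\nu\nm{\omega_k}^2,\\
\delta_k\coloneqq\hat W_c^\top\omega_k+Q+\tfrac14\hat W_a^\top G_k\hat W_a,\qquad
\Delta_k\coloneqq W^\top\nabla\sigma f+Q-\tfrac14W^\top G_kW .
\end{gather*}
Here $\delta_k$ is the Bellman error and $\Delta_k$ is its value at the ideal
weights. Let $\overline G$, $\overline\Delta$, and $\overline\omega$ bound
$\nm{G_k}$, $|\Delta_k|$, and $\nm{\omega_k}/\rho_k$. One can always take
$\overline\omega=1/(2\sqrt\nu)$. With positive gains
$\nu,\beta,k_c,k_{a_1},k_{a_2}$ and
$\Sigma\coloneqq\frac1N\sum_k\omega_k\omega_k^\top/\rho_k^2$, the update laws are
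\begin{gather}
\dot{\hat W}_c=-\frac{k_c}N\Gamma\sum_k\frac{\omega_k}{\rho_k}\delta_k,\qquad
\dot\Gamma=\beta\Gamma-k_c\Gamma\Sigma\Gamma,\qquad\Gamma(0)=\Gamma_0\succ0,
\label{eq:critic}\\
\dot{\hat W}_a=\proj\Bigl(-k_{a_1}(\hat W_a-\hat W_c)-k_{a_2}\hat W_a
+\frac{k_c}{4N}\sum_kG_k\hat W_a\frac{\omega_k^\top\hat W_c}{\rho_k}\Bigr).
\label{eq:actor}
\end{gather}

\begin{assum}\label{ass:rank}
Along the solution, $\Sigma(t)\succeq\underline c_1I$ for a constant
$\underline c_1>0$.
\end{assum}

The inverse of $\Gamma$ solves the linear equation
$\frac{d}{dt}\Gamma^{-1}=-\beta\Gamma^{-1}+k_c\Sigma$, so it is a weighted
average of $\Gamma_0^{-1}$ and past values of $k_c\Sigma/\beta$. Since
$\underline c_1I\preceq\Sigma\preceq\overline\omega^2I$, there are positive
constants with $\underline\Gamma I\preceq\Gamma\preceq\overline\Gamma I$
(cf.~\cite[Lemma~1]{Rosenfeld}). Put $k_a\coloneqq k_{a_1}+k_{a_2}$,
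$\underline c\coloneqq\beta/(2\overline\Gamma k_c)+\underline c_1/2$, and
\begin{gather*}
\ell_1\coloneqq\overline vL_D\overline W,\qquad
\ell_2\coloneqq\overline v\,\overline D,\qquad
\vartheta_0\coloneqq\overline v\epsilon_\pi
+\frac{\overline g^2\overline\epsilon^2}{4\lambda_{\min}(R)},\\
\ell_3\coloneqq\tfrac14k_c\overline\omega\,\overline G\,\overline W,\qquad
\ell_4\coloneqq k_c\overline\omega\,\overline\Delta,\qquad
\ell_5\coloneqq\ell_3+k_{a_1},\qquad
\ell_6\coloneqq(\ell_3+k_{a_2})\overline W .
\end{gather*}
The second estimate below rests on the usual actor-critic cancellation
\cite{Vamvoudakis,Walters}.

\begin{lem}\label{lem:control}
Let $\mathcal W\coloneqq\frac12\Wc^\top\Gamma^{-1}\Wc+\frac12\nm{\Wa}^2$. Under
Assumptions~\ref{ass:feasible} and \ref{ass:rank}, whenever $\nm Z\le\chi$,
\begin{align}
\dot V^*&\le-\underline q(\nm x)+\ell_1\nm{\tilde x}+\ell_2\nm{\Wa}+\vartheta_0,
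\label{eq:dV}\\
\dot{\mathcal W}&\le-k_c\underline c\nm{\Wc}^2-(k_a-\ell_3)\nm{\Wa}^2
+\ell_4\nm{\Wc}+\ell_5\nm{\Wa}\nm{\Wc}+\ell_6\nm{\Wa}.\label{eq:dW}
\end{align}
\end{lem}
\begin{proof}
Let $w=\hat u(x,W)$, so that $w-u^*=\frac12R^{-1}g^\top\nabla\epsilon^\top$. By
\eqref{eq:hjb} and $\nabla V^*g=-2u^{*\top}R$,
\[
\dot V^*=-Q-\nm w_R^2+\nm{w-u^*}_R^2+\nabla V^*g\,(u-w).
\]
Since $\nm{u-w}\le\epsilon_\pi+\overline D\nm{\Wa}+L_D\overline W\nm{\tilde x}$,
this gives \eqref{eq:dV}.

Next, let $a_k=\omega_k^\top\Wc/\rho_k$ and $b_k=\omega_k^\top W/\rho_k$.
Completing the square gives
$\delta_k=-\rho_ka_k+\frac14\Wa^\top G_k\Wa+\Delta_k$. From \eqref{eq:proj},
\eqref{eq:critic}, \eqref{eq:actor}, and $\Wa+\hat W_a=W$,
\begin{align*}
\dot{\mathcal W}\le{}&-\tfrac\beta2\Wc^\top\Gamma^{-1}\Wc-k_a\nm{\Wa}^2
+\Wa^\top(k_{a_1}\Wc+k_{a_2}W)\\
&+\frac{k_c}N\sum_k\Bigl[(\tfrac12-\rho_k)a_k^2+a_k\Delta_k
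+\tfrac14\Wa^\top G_k(a_kW-b_k\hat W_a)\Bigr].
\end{align*}
Now \eqref{eq:dW} follows from $\rho_k\ge1$,
$\frac1N\sum_ka_k^2\ge\underline c_1\nm{\Wc}^2$,
$|a_k|\le\overline\omega\nm{\Wc}$, $|b_k|\le\overline\omega\,\overline W$, and
$\nm{\hat W_a}\le\overline W+\nm{\Wa}$.
\end{proof}

\section{DNN State Observer Design}
Let $\psi(x,t)$ denote the feature vector of the DNN, written $\phi(\Phi(x,t))$
in \cite{Ogri}. Its dependence on $t$ accounts for retraining of the inner
layers.

\begin{assum}\label{ass:dnn}
On $\Omega$, $f(x)=Ax+\theta^\top\psi(x,t)+\epsilon_\theta(x,t)$, with
$\nm\theta\le\overline\theta$ and
$\nm{\epsilon_\theta}\le\overline\epsilon_\theta$. On $\hat\Omega$, the map
$\psi(\cdot,t)$ has bound $\overline\phi$ and Lipschitz constant $L_\psi$,
uniformly in $t$.
\end{assum}

The observer is
\begin{equation}\label{eq:observer}
\dot{\hat x}=A\hat x+\hat\theta^\top\psi(\hat x,t)+g(\hat x)u+K(y-C\hat x),
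\end{equation}
where $(A-KC)^\top P+P(A-KC)=-S$ with $P,S\succ0$. Write
$\lambda\coloneqq\lambda_{\min}(S)$.

A history stack consists of $M$ data
$(\mathcal Y_i,\hat{\mathcal X}_i,\mathcal G_i)$. The datum recorded at a time
$t\ge\Delta t$ is
\[
\mathcal Y=\int_{t-\Delta t}^t\psi(\hat x,\tau)\,d\tau,\qquad
\hat{\mathcal X}=\hat x(t)-\hat x(t-\Delta t),\qquad
\mathcal G=\int_{t-\Delta t}^t\bigl(A\hat x+g(\hat x)u\bigr)\,d\tau .
\]
The \emph{residual} of a datum is
$\mathcal E\coloneqq\hat{\mathcal X}-\mathcal G-\theta^\top\mathcal Y$. With
$k_\theta,\kappa>0$ and $\gamma\succ0$, the active stack drives the update law
\begin{equation}\label{eq:theta}
\dot{\hat\theta}=\proj\Bigl(k_\theta\gamma\sum_{i=1}^M
\frac{\mathcal Y_i(\hat{\mathcal X}_i-\mathcal G_i-\hat\theta^\top\mathcal Y_i)^\top}
{1+\kappa\nm{\mathcal Y_i}^2}\Bigr).
\end{equation}

\begin{assum}\label{ass:stack}
Each stack after the initial one consists of data recorded no later than its
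activation. For a constant $\sg>0$, every active stack satisfies
$\sum_i\mathcal Y_i\mathcal Y_i^\top/(1+\kappa\nm{\mathcal Y_i}^2)\succeq\sg I$.
\end{assum}

This covers \cite[Algorithm~1]{Ogri} under the rank condition imposed there. Put
\begin{gather*}
\vartheta_1\coloneqq\overline\theta L_\psi+L_g(\overline D\,\overline W+\epsilon_\pi),
\qquad\vartheta_2\coloneqq2\overline g\,\overline D,\qquad
\ell_9\coloneqq\frac{k_\theta M}{2\sqrt\kappa},\\
(\ell_7,\ell_8,\ell_{10},\ell_{11})\coloneqq2\lambda_{\max}(P)\,
(\vartheta_1,\overline\epsilon_\theta,\overline\phi,\vartheta_2).
\end{gather*}

\begin{lem}\label{lem:observer}
Let $\Psi\coloneqq\tilde x^\top P\tilde x$ and
$\Theta\coloneqq\frac12\tr(\tilde\theta^\top\gamma^{-1}\tilde\theta)$. Under
Assumptions~\ref{ass:feasible}, \ref{ass:dnn}, and \ref{ass:stack}, whenever
$\nm Z\le\chi$,
\begin{align}
\dot\Psi&\le-(\lambda-\ell_7)\nm{\tilde x}^2
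+\bigl(\ell_8+\ell_{10}\nm{\tilde\theta}+\ell_{11}\nm{\Wa}\bigr)\nm{\tilde x},
\label{eq:dPsi}\\
\dot\Theta&\le-k_\theta\sg\nm{\tilde\theta}^2
+\ell_9\nm{\tilde\theta}\max_i\nm{\mathcal E_i}.\label{eq:dTheta}
\end{align}
If $\nm Z\le z\le\chi$ and $\nm{\tilde x}\le d$ on $[t-\Delta t,t]$, then the
datum recorded at $t$ satisfies
\begin{equation}\label{eq:residual}
\nm{\mathcal E}\le E(d,z)\coloneqq
2d+\Delta t\bigl((\nm A+\vartheta_1)d+\vartheta_2z+\overline\epsilon_\theta\bigr).
\end{equation}
\end{lem}
\begin{proof}
Let $e=\theta^\top(\psi(x,t)-\psi(\hat x,t))+(g(x)-g(\hat x))u+\epsilon_\theta$.
The input is $D(\hat x)\Wa$ plus a vector of norm at most
$\overline D\,\overline W+\epsilon_\pi$, so
$\nm e\le\vartheta_1\nm{\tilde x}+\vartheta_2\nm{\Wa}+\overline\epsilon_\theta$.
By \eqref{eq:plant} and \eqref{eq:observer},
\[
\dot{\tilde x}=(A-KC)\tilde x+\tilde\theta^\top\psi(\hat x,t)+e,\qquad
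\mathcal E=\tilde x(t-\Delta t)-\tilde x(t)+\int_{t-\Delta t}^t(A\tilde x+e)\,d\tau .
\]
These identities give \eqref{eq:dPsi} and \eqref{eq:residual}. The numerator in
\eqref{eq:theta} is
$\mathcal Y_i(\tilde\theta^\top\mathcal Y_i+\mathcal E_i)^\top$. Hence
\eqref{eq:dTheta} follows from \eqref{eq:proj}, Assumption~\ref{ass:stack}, and
$s/(1+\kappa s^2)\le1/(2\sqrt\kappa)$.
\end{proof}

\section{Stability Analysis}
By Lemma~\ref{lem:qp} and Peano's theorem, the closed loop has a solution from
every initial state with $\hat x(0)\in\hat\Omega$. The analysis applies to every
maximal solution, so uniqueness is not needed.

Let $\mathcal V\coloneqq V^*(x)+\mathcal W+\Psi+\Theta$. As in \cite{Ogri}, fix
$\vl,\vu\in\mathcal K$ and $\mu\in\mathcal K_\infty$ such that, for all $Z$ and
$t$,
\begin{gather}
\vl(\nm Z)\le\mathcal V\le\vu(\nm Z),\label{eq:sandwich}\\
2\mu(\nm Z)\le\underline q(\nm x)+\frac\lambda5\nm{\tilde x}^2
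+\frac{k_\theta\sg}3\nm{\tilde\theta}^2+\frac{k_c\underline c}3\nm{\Wc}^2
+\frac{k_a}3\nm{\Wa}^2.\label{eq:mu}
\end{gather}
Given a residual bound $\Eb\ge0$, define
\[
\iota\coloneqq\frac{5(\ell_1+\ell_8)^2}{4\lambda}
+\frac{3\ell_9^2\Eb^2}{4k_\theta\sg}+\frac{3\ell_4^2}{4k_c\underline c}
+\frac{3(\ell_2+\ell_6)^2}{4k_a}+\vartheta_0>0 .
\]
The sufficient conditions are
\begin{equation}\label{eq:gains}
\lambda\ge5\ell_7,\qquad
k_\theta\ge\frac{15\ell_{10}^2}{4\sg\lambda},\qquad
k_a\ge\frac{9\ell_5^2}{4k_c\underline c}+\frac{15\ell_{11}^2}{4\lambda}+3\ell_3,
\end{equation}
and, for some $r,\overline\Psi>0$,
\begin{equation}\label{eq:local}
\iota\le\mu(r),\qquad\vu(r)\le\vl(\chi),\qquad
\nm{Z(0)}\le r,\qquad\Psi(0)\le\overline\Psi .
\end{equation}
Finally, put $\theta_1\coloneqq\vl^{-1}(\vu(r))\le\chi$ and
\[
\varkappa\coloneqq\frac{\lambda}{6\lambda_{\max}(P)},\qquad
\varsigma\coloneqq\frac{3\bigl(\ell_8+(\ell_{10}+\ell_{11})\theta_1\bigr)^2}{4\lambda},
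\qquad
\overline x\coloneqq\sqrt{\frac{\max\{\overline\Psi,\varsigma/\varkappa\}}{\lambda_{\min}(P)}} .
\]
The next theorem shows that $Z$ is locally uniformly ultimately bounded,
whatever radius is used in the filter, and that any radius
$\varepsilon\ge\overline x$ gives safety.

\begin{thm}\label{thm:main}
Consider \eqref{eq:plant} with the input \eqref{eq:input}, the observer
\eqref{eq:observer}, and the update laws \eqref{eq:critic}, \eqref{eq:actor},
and \eqref{eq:theta}. Suppose that
Assumptions~\ref{ass:feasible}--\ref{ass:stack}, \eqref{eq:gains}, and
\eqref{eq:local} hold, and that either
\begin{itemize}
\item[(a)] the residuals of every active stack have norm at most $\Eb$, or
\item[(b)] the residuals of the initial stack have norm at most $\Eb$, and
$E(\overline x,\theta_1)\le\Eb$.
\end{itemize}
Then the solution exists for all $t\ge0$, it satisfies $\nm{Z(t)}\le\theta_1$
and $\nm{\tilde x(t)}\le\overline x$ for all $t\ge0$, and
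\begin{equation}\label{eq:ultimate}
\nm{Z(t)}\le\Upsilon(\iota)\coloneqq\vl^{-1}\bigl(\vu(\mu^{-1}(\iota))\bigr)
\qquad\text{for all }t\ge\vu(r)/\iota .
\end{equation}
If, in addition, the filter is valid with a radius $\varepsilon\ge\overline x$
and $x(0)\in\mathcal S$, then $x(t)\in\mathcal S$ for all $t\ge0$.
\end{thm}

\begin{proof}
\emph{Decrease.} Consider a time at which $\nm Z\le\chi$ and the active
residuals have norm at most $\Eb$. Add \eqref{eq:dV}, \eqref{eq:dW},
\eqref{eq:dPsi}, and \eqref{eq:dTheta}, and apply $ab\le sa^2+b^2/(4s)$ to seven
terms, as follows:
\[
\begin{array}{c|cccc}
\text{terms with coefficient}&\ell_1+\ell_8,\ \ \ell_{10},\ \ \ell_{11}
&\ell_9\Eb&\ell_4,\ \ \ell_5&\ell_2+\ell_6\\\hline
a&\nm{\tilde x}&\nm{\tilde\theta}&\nm{\Wc}&\nm{\Wa}\\
s&\lambda/5&k_\theta\sg/3&k_c\underline c/3&k_a/3
\end{array}
\]
The constant terms sum to $\iota$. Apart from the terms $sa^2$, the positive
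multiples of $\nm{\tilde x}^2$, $\nm{\tilde\theta}^2$, and $\nm{\Wa}^2$ have
coefficients
\[
\ell_7\le\frac\lambda5,\qquad
\frac{5\ell_{10}^2}{4\lambda}\le\frac{k_\theta\sg}3,\qquad
\ell_3+\frac{3\ell_5^2}{4k_c\underline c}+\frac{5\ell_{11}^2}{4\lambda}\le\frac{k_a}3,
\]
where the inequalities are \eqref{eq:gains}. Thus
$\dot{\mathcal V}\le-2\mu(\nm Z)+\iota$ by \eqref{eq:mu}. With
$v_*\coloneqq\vu(\mu^{-1}(\iota))\le\vu(r)$, it follows from
\eqref{eq:sandwich} that
\begin{equation}\label{eq:decrease}
\mathcal V\ge v_*\quad\Longrightarrow\quad\dot{\mathcal V}\le-\iota .
\end{equation}

\emph{Invariance.} Let $J$ be the set of times $t$ in the interval of existence
such that $\mathcal V\le\vu(r)$ on all of $[0,t]$. It contains $0$. Let
$t\in J$. On $[0,t]$ we have $\nm Z\le\theta_1\le\chi$, so \eqref{eq:dPsi} gives
\[
\dot\Psi\le-\tfrac45\lambda\nm{\tilde x}^2+\tfrac13\lambda\nm{\tilde x}^2+\varsigma
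\le-\varkappa\Psi+\varsigma .
\]
Hence $\Psi\le\max\{\overline\Psi,\varsigma/\varkappa\}$ and
$\nm{\tilde x}\le\overline x$ on $[0,t]$. The stack active at $t$ is the initial
one or was recorded within $[0,t]$. Its residuals therefore have norm at most
$\Eb$, by hypothesis in case (a) and by \eqref{eq:residual} in case (b). So
\eqref{eq:decrease} holds at every $t\in J$.

If $J$ were not the whole interval of existence, it would have a last point, at
which $\mathcal V=\vu(r)\ge v_*$. The right derivative of $\mathcal V$ would be
negative there, so $J$ would extend past its last point. Thus $J$ is the whole
interval. Since $Z$ and $\Gamma$ are bounded and $\hat x$ stays in $\hat\Omega$,
that interval is $[0,\infty)$. Now \eqref{eq:decrease} gives
$\mathcal V(t)\le\max\{\vu(r)-\iota t,\,v_*\}$, which proves
\eqref{eq:ultimate}.

\emph{Safety.} We use the standard barrier argument (cf.~\cite{Ames,Konda}). At
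all times, $\hat x\in\hat\Omega$ and $\nm{\tilde x}\le\varepsilon$, so
Definition~\ref{def:radius} gives $\dot h+\alpha(h)\ge H(\hat x,u)\ge0$.
Therefore $h(x(t))$ is nondecreasing on every interval on which it is negative.
Since $h(x(0))\ge0$, it is never negative.
\end{proof}

\begin{remark}
Better data still improve the bound. Suppose that from some time $t_0$ on, the
active residuals obey a smaller bound, with corresponding constant
$\iota'\le\iota$. Then \eqref{eq:decrease} holds with $\iota'$ from $t_0$ on,
and $\nm{Z(t)}\le\Upsilon(\iota')$ for $t\ge t_0+\vu(r)/\iota'$.
\end{remark}

\section{Discussion of Results}\label{sec:discussion}
\subsection{Comparison with the Original Statement}
The inequalities \eqref{eq:gains} are the first three gain conditions of
\cite[Theorem~4]{Ogri}, and the fifth, $\lambda>3\ell_7$, follows from the
first. The fourth is $\mu^{-1}(\iota_s)\le\vu^{-1}(\vl(\chi))$, where $\iota_s$
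is $\iota$ computed from a residual bound $\Eb_s$ for the $s$-th stack. Together
with the initial conditions required in \cite{Ogri}, it gives \eqref{eq:local}
with $r=\max\{\nm{Z(0)},\mu^{-1}(\iota)\}$.

If the fourth condition is imposed for every $s$, case (a) applies with
$\Eb=\sup_s\Eb_s$. The proof in \cite{Ogri} imposes it for $s=1$ and enlarges
$\Eb_1$ to dominate the bound on recorded data, which is case (b). The
dwell-time conditions and the requirement of two purges are not needed.

The radius in \cite{Ogri} is computed with $\Eb_1$ as the largest residual
bound, and equals
\begin{equation}\label{eq:printed}
\varepsilon_0=\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}
\max\Bigl\{\overline\Psi,\frac{2\varsigma_1}\varkappa\Bigr\}},\qquad
\varsigma_1=\frac{3(\ell_8+\ell_{10}\theta_1+\ell_{11}\overline W)^2}{4\lambda}.
\end{equation}
There $\theta_1\le\chi\le\overline W$, so $\varsigma\le\varsigma_1$ and
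$\overline x\le\varepsilon_0/\sqrt{\lambda_{\max}(P)}$. If
$\lambda_{\max}(P)\ge1$, Theorem~\ref{thm:main} therefore gives safety with the
radius $\varepsilon_0$, for every
$x(0)\in\bar B(\hat x(0),\varepsilon_0)\subset\mathcal S$ that meets the initial
conditions. The radius $\varepsilon_0/\sqrt{\lambda_{\max}(P)}$ works for every
$P$.

We depart from the printed statement in four respects.
\begin{enumerate}
\item \emph{Consistency.} In \cite{Ogri}, the set $\mathcal S$ lies in the
compact set $\Omega$, and $\nabla h\,g\ne0$ on all of $\mathcal S$. These
hypotheses are incompatible, because $h$ then attains its global maximum in
$\mathcal S$, where $\nabla h=0$. The literal statement is thus vacuous.
Theorem~\ref{thm:main} uses neither hypothesis.

\item \emph{Domains.} The proof in \cite{Ogri} applies bounds assumed on
$\Omega$ or $\mathcal S$ at $\hat x(t)$, which is not shown to stay in those
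sets. It also uses the bounds $G_i^\pm$ on the whole ball
$\bar B(\hat x,\varepsilon)$. We assume these bounds, and feasibility of the
filter, where they are used.

\item \emph{Constants.} Bounding $R^{-1}$ requires $\lambda_{\min}(R)$ where
\cite{Ogri} has $\lambda_{\max}(R)$. The general bound $\overline\omega$ does
not involve $\underline\Gamma$, and $\overline\phi$ must bound $\phi\circ\Phi$.
We add the missing term in $\overline\epsilon^2$ to $\vartheta_0$ and read the
exponent in $\ell_6$ as belonging to $\overline W$. In $\vartheta_1$ we use
$L_g\overline D$ in place of a Lipschitz constant of $gD$, since only $g$ is
differenced. The printed values may be used whenever they satisfy
\eqref{eq:dV}, \eqref{eq:dW}, and \eqref{eq:dPsi}--\eqref{eq:residual}.

\item \emph{Radius.} For $\lambda_{\max}(P)<1$ we do not assert safety with the
radius \eqref{eq:printed}. The next example shows that it can fail.
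\end{enumerate}

\subsection{Staying Within a Half-Plane}
This example also shows that the hypotheses of Theorem~\ref{thm:main} can be
met. For $\eta,\varepsilon\in(0,1]$ and $k\ge1$, take
\[
f(x)=-x,\quad g=\begin{bmatrix}\eta\\0\end{bmatrix},\quad C=I,\quad A=-I,\quad
A-K=kB,\quad B=\begin{bmatrix}1&-3\\1&-2\end{bmatrix}.
\]
The matrix $B$ is Hurwitz. Solve $B^\top P+PB=-s_0I$, with $s_0>0$ scaled so
that $\lambda_{\max}(P)^2=\lambda_{\min}(P)$. Then $\lambda=ks_0$. Let $R=1$ and
$Q=\nm x^2+\eta^2x_1^2/4$, so that $V^*=\sigma=\nm x^2/2$ and $W=1$. Let
$\psi\equiv1$, $\theta=0$, $\Omega=\bar B(0,2)$, and
$\chi=\overline W=\overline\theta=1$.

Use the single extrapolation point $(0,1)^\top$ and the gains $k_c=4$,
$k_{a_1}=1/4$, and $k_{a_2}=\eta$. Set
$\nu,\beta,\Gamma_0,k_\theta,\gamma,\kappa,M,\Delta t$ equal to $1$. Then
$\omega_1=-1$, $\Gamma\equiv1$, and $k_c\underline c=1$. Start from the stack
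$(1,0,0)$, whose residual is zero. Every stack admits $\sg=1/4$, for any dwell
times.

Let $h(x)=x_1$, $\alpha(s)=(1+\eta)s$, $F(\hat x)=\eta(\hat x_1-\varepsilon)$,
and $G^\pm=\eta$. This filter is valid with radius $\varepsilon$, it admits
$\epsilon_\pi=5$, and it gives
\[
u=\max\{-\eta\hat W_a\hat x_1/2,\ \varepsilon-\hat x_1\}.
\]
Start from $x(0)=0$, $\hat x(0)=(\varepsilon,0)^\top$, and exact weights. Then
$\nm{Z(0)}=\varepsilon$ and
$x(0)\in\bar B(\hat x(0),\varepsilon)\subset\mathcal S$. Take
$\overline\Psi=\lambda_{\max}(P)\varepsilon^2$.

Here $\vartheta_1=\ell_4=\ell_7=\ell_8=0$ and $\ell_5=1/4+O(\eta)$, while
$\ell_1,\ell_2,\ell_3,\ell_6,\ell_{11},\vartheta_0,\vartheta_2$ are $O(\eta)$.
Consequently,
\[
\iota=\tfrac34\Eb^2+O(\eta),\qquad
E(\overline x,\theta_1)=3\overline x+O(\eta),\qquad
\varsigma/\varkappa\le\varsigma_1/\varkappa=O(k^{-2}).
\]
The functions $\vl,\vu,\mu$ can be taken quadratic and independent of
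$\eta,\varepsilon,k$. Fix $r>0$ with $\vu(r)\le\vl(1)$, and let
$\Eb^2=\mu(r)$. Choose $\eta$ and $\varepsilon$ small, and then $k$ large. Then
\eqref{eq:gains}, \eqref{eq:local}, and (b) hold, and \eqref{eq:printed} gives
exactly $\varepsilon_0=\varepsilon$.

However, $u(0)=0$ and $\dot{\hat x}_1(0)=k\varepsilon>0$. For small $t>0$ we
have $\hat x_1>\varepsilon$, and hence $u<0$. Since $\dot x_1=-x_1+\eta u$ and
$x_1(0)=0$, the state leaves $\mathcal S$. If $F$ is built with the radius
$\overline x$ instead, Theorem~\ref{thm:main} applies and the state is safe.

The example has two further consequences. First, the condition
$\Psi(0)\le\overline\Psi$ cannot be replaced by
$\nm{\tilde x(0)}\le\overline x$, since the choice
$\overline\Psi=\lambda_{\min}(P)\varepsilon^2$ gives $\overline x=\varepsilon$
for large $k$. Second, $\hat W_c\equiv1$ and $\hat W_a\to1/(1+4\eta)$ for every
$k$, although both approximation errors vanish and
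$\limsup_{t\to\infty}\nm{\tilde x}=O(1/k)$. So $\limsup_{t\to\infty}\nm Z$ is not
controlled by the approximation and state estimation errors alone. Such an
estimate appears within the proof in \cite{Ogri}, but not in its theorem, and we
do not claim it.

\section{Conclusion}
After the repairs in Section~\ref{sec:discussion}, the boundedness and safety
theorem of \cite{Ogri} follows from four derivative estimates, one residual
estimate, and the invariance of one sublevel set. No dwell time or induction is
required.

The conditions remain local and involve unknown bounds. The rank conditions and
case (a) are hypotheses on the trajectory. We make no claim that tuning can
always meet the conditions. In particular, if $C$ has a nontrivial kernel, then
evaluating the Lyapunov equation on that kernel gives
$\lambda\le2\nm A\lambda_{\max}(P)$ for every $K$. Conditions that can be
verified in advance for such systems are a subject for future work.

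\end{document}
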